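# Optimal-Order Settling Time of Finite-Buffer Networks under Monotone Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a single-commodity network with finite buffers settles, in the ordinary differential equation (ODE) model of Wu, Wu and Modiano. Their main theorem asserts convergence, without a rate, for strictly monotone local policies on acyclic networks. We allow any continuous, weakly monotone policy on any directed network with $N$ nodes. If the arrival rates are constant and an equilibrium $q^*$ exists, we prove that the total flow imbalance satisfies
$$\|\dot q(t)\|_1\le 1600\,N\,\|q(0)-q^*\|_1/t .$$
The policy, topology, capacities, buffers and load enter only through the location of $q^*$. For $N\ge3$ the bound is optimal in the worst case up to an absolute constant, already for smooth local policies on acyclic networks. We also obtain bounds for time-varying arrivals, for overloaded networks, and for a smoothed backpressure policy.

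## I. Introduction

After a traffic burst or a link failure, the queues of a network must move to a new operating point. Until they do, some nodes receive more than they send and others drain. Stability keeps this transient bounded. An operator also needs to know how long it lasts.

Backpressure [2] is the standard stabilizing policy for unbounded buffers, and finite-buffer variants were developed in [3], [4]. Wu, Wu and Modiano [1] treated a whole class of finite-buffer policies through an ODE for the queue vector $q(t)$. Their main result [1, Theorem 3] concerns acyclic networks whose link rates increase strictly with the upstream queue and decrease strictly with the downstream queue. It states that if the vector field points inward on some box, then there is a unique stable equilibrium and the queues stay bounded. It gives no settling time.

Finite buffers make the settling time hard to bound, because congestion also travels against the direction of the links. Consider a path $1\to2\to\cdots\to N$ with a shortcut $1\to N$. Excess backlog moves down the path and reaches node $N$. There it throttles the shortcut, and so it reappears at node 1. Thus even an acyclic network can carry a circulating wave. For a suitable policy, this wave survives for order $N$ revolutions.

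The qualitative theory extends well beyond [1]. For monotone compartmental systems, the equivalence of boundedness, existence of an equilibrium and convergence is classical [5], [6]. Como, Lovisari and Savla [7] used $\ell_1$ contraction to prove throughput optimality for a class of monotone routing policies, with cycles allowed. Duvall and Sontag [8] describe limit sets of more general nonexpansive flows. We claim no novelty for the qualitative statements below.

The quantitative results that we know depend on the sensitivity of the policy, or require linearity. The linear-exponential bounds of Centorrino et al. [9] involve a local contraction rate and the radius on which it holds. For an $L$-Lipschitz monotone field, the small-step limit of the estimate of Cominetti, Soto and Vaisman [10] gives $\|\dot q(t)\|_1=O(\|q(0)-q^*\|_1\sqrt{L/t})$. This is dimension-free, but it diverges as the policy approaches a threshold rule such as backpressure. For linear dynamics, a bound of order $N/t$ can be deduced from the steepest increase property of phase-type densities, due to O'Cinneide and Yao (see [11]).

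We prove the order $N/t$ for all continuous monotone single-commodity policies. Our contributions are as follows.

1. For constant arrivals, we strengthen [1, Theorem 3] by the bound in the abstract. Acyclicity, locality, differentiability and strict monotonicity are not needed for this bound. The box hypothesis is replaced by a necessary and sufficient condition (Theorem 2).
2. For every $N\ge3$, the factor $1600N$ cannot be replaced by $N/9$ (Theorem 4).
3. We bound the imbalance under time-varying arrivals (Theorem 1). For constant arrivals we bound the total drain rate even when no equilibrium exists (Theorem 3).
4. For a smoothed backpressure policy, we obtain one bound on the entire closed capacity region. It stays finite as the smoothing vanishes (Theorem 5).

The main step is a bound on the short excursions of all queues. It builds on two earlier ideas. Taking coordinatewise minima along an orbit and applying the pigeonhole principle to the coordinates comes from work on periodic points of $\ell_1$-nonexpansive maps, in particular Scheutzow [13], following Akcoglu and Krengel [12]. Our test function is a discrete relative of the width functions of Alberti, Csörnyei and Preiss [14].

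## II. Single-Commodity System

We first set up the model. We then bound short excursions, deduce a global bound on the imbalance, and apply it to stable and to overloaded networks.

### A. Basic Setting

Let $(\mathcal V,\mathcal E)$ be a directed graph with $N$ nodes, possibly with cycles. Node $i$ has buffer size $b_i\in(0,\infty]$, and
$$\mathcal Q=\{q\in\mathbb R^N:0\le q_i\le b_i\text{ for all }i\}.$$
Packets leave the network through egress links to a destination $T$, which is never full. Throughout, $\|\cdot\|$ is the $\ell_1$ norm. Vector inequalities and the parts $x^\pm=\max\{\pm x,0\}$ are taken coordinatewise.

A *policy* assigns continuous rates $g_{ij}(q)\in[0,c_{ij}]$ and $g_{iT}(q)\in[0,\mu_i]$ to the links. A rate vanishes when its upstream node is empty or its downstream node is full. The arrival vector $\lambda(t)\ge0$ is locally Lipschitz. As in [1], packets arrive only at nodes with unbounded buffers. The dynamics are
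$$\dot q=\lambda(t)+F(q),\qquad F_i=\sum_{k:(k,i)\in\mathcal E}g_{ki}-\sum_{j:(i,j)\in\mathcal E}g_{ij}-g_{iT}. \tag{1}$$

Extend $F$ to $\mathbb R^N$ by projecting onto $\mathcal Q$. Peano's theorem gives $C^1$ solutions for all $t\ge0$, and the conditions on empty and full nodes keep them in $\mathcal Q$.

For constant arrivals we write $f=\lambda+F$. An *equilibrium* is a zero of $f$ in $\mathcal Q$. The network is *queue length stable* if every trajectory is bounded.

**Definition 1.** A policy is *monotone* if

- (M1) $F_i$ is nondecreasing in $q_j$ for all $j\ne i$;
- (M2) $\sum_iF_i$ is nonincreasing in every $q_j$.

A policy is *local* if each rate depends only on the queues at the ends of its link. A local policy is monotone whenever
$$g_{ij}\text{ is nondecreasing in }q_i\text{ and nonincreasing in }q_j,\qquad g_{iT}\text{ is nondecreasing in }q_i. \tag{2}$$
This is the weak form of the sign condition in [1].

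We measure progress by the *imbalance* $\|\dot q(t)\|$, the sum over nodes of the absolute difference between inflow and outflow. The distance $\|q(t)-q^*\|$ admits no universal decay rate, since multiplying all rates by a small constant slows a trajectory arbitrarily.

### B. Stability Analysis

In the rest of Section II the policy is monotone. We start with the standard contraction property (cf. [7]).

**Lemma 1.** *Let $x,y$ be $C^1$ curves in $\mathcal Q$ with $\dot x-F(x)\le\dot y-F(y)$. Then $\|(x-y)^+\|$ is nonincreasing. In particular, the distance between two solutions of (1) is nonincreasing, and solutions are unique.*

*Proof.* Put $S=\{i:x_i>y_i\}$ and $z=\max\{x,y\}$. By (M1), $F_i(x)\le F_i(z)$ for $i\in S$, and $F_i(y)\le F_i(z)$ for $i\notin S$. Hence, at almost every time,
$$\frac{d}{dt}\|(x-y)^+\|\le\sum_{i\in S}\big(F_i(x)-F_i(y)\big)\le\sum_i\big(F_i(z)-F_i(y)\big)\le0,$$
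where the last step is (M2). ∎

#### 1) Result on Short Windows

Fix a solution $q$, and suppose for now that $\int_0^\infty\|\dot\lambda\|<\infty$. Define
$$V^\pm(t)=\int_t^\infty\|\dot\lambda^\pm\|,\qquad s^\pm(t)=\|\dot q(t)^\pm\|+V^\pm(t),$$
and, for $0\le u\le w$,
$$R(u,w)=\sum_i\Big(q_i(u)-\min_{[u,w]}q_i\Big)+\int_u^wV^-. \tag{3}$$
For constant arrivals, $R(u,w)$ adds up how far each queue falls below its value at the start of the window.

**Lemma 2.** *For every $h\ge0$, the function $t\mapsto R(t,t+h)$ is nonincreasing. The functions $s^+$ and $s^-$ are nonincreasing, and*
$$0\le R(u,w)\le(w-u)\,s^-(u). \tag{4}$$

*Proof.* The function $z_i(t)=\min_{[t,t+h]}q_i$ is locally Lipschitz. Let $t>0$ be a point of differentiability of $z$, and choose $\theta_i\in[0,h]$ with $z_i(t)=q_i(t+\theta_i)$.

The function $q_i(\cdot+\theta_i)-z_i(\cdot)$ is nonnegative and vanishes at $t$. Therefore $\dot z_i(t)=\dot q_i(t+\theta_i)$. Also $q(t+\theta_i)\ge z(t)$, with equality in coordinate $i$. By (M1),
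$$\dot z_i(t)\ge\lambda_i(t+\theta_i)+F_i(z(t)).$$
Since $q(t)\ge z(t)$, condition (M2) gives
$$\sum_i\big(\dot q_i(t)-\dot z_i(t)\big)\le\sum_i\big(\lambda_i(t)-\lambda_i(t+\theta_i)\big)\le V^-(t)-V^-(t+h).$$
This says that $\frac{d}{dt}R(t,t+h)\le0$.

As $h\downarrow0$, we have $R(t,t+h)/h\to s^-(t)$, so $s^-$ is nonincreasing. Inequality (4) follows from $R(u,w)\le\int_u^ws^-$.

Finally, $-q$ solves (1) with arrivals $-\lambda$ and field $x\mapsto-F(-x)$. This field satisfies (M1) and (M2) on $-\mathcal Q$. The same argument therefore applies to $s^+$. ∎

**Definition 2.** An *upward excursion* is a triple $(i,y,(u,w))$ with $0\le u<w<\infty$, $q_i(u)=q_i(w)=y$, and $q_i>y$ on $(u,w)$. Its *duration* is $w-u$. A *downward excursion* has $q_i<y$ instead. The *weight* of a family of excursions is
$$\sum_i\int_{\mathbb R}\#\{\text{excursions in the family at node }i\text{ and level }y\}\,dy .$$

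We use two facts about a $C^1$ function on a compact interval. By Sard's theorem, almost every level is attained at finitely many points, all interior and with nonzero derivative. These points vary continuously with the level, so the counts used below are measurable. By Banach's indicatrix formula, the total variation is the integral over $y$ of the number of crossings. The negative variation is the integral of the number of downward crossings.

**Lemma 3.** *Let $t_0\ge0$ and $H>0$. The upward excursions in $[t_0,\infty)$ of duration at most $H$ have weight at most $25NH\,s^-(t_0)$. The downward ones have weight at most $25NH\,s^+(t_0)$.*

The proof is in the Appendix. It combines two observations. Excursions can be read off from second differences of $R$, so by Lemma 2 their pattern changes little in total as the window slides. On the other hand, the time intervals of two upward excursions of one queue are nested or disjoint. Thus $N$ queues cannot reproduce an excursion at more than $N$ mutually overlapping shifts.

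#### 2) Global Result

Let $d(t)=\max_{u,w\in[0,t]}\|q(u)-q(w)\|$.

**Theorem 1.** *For every monotone policy, every solution of (1), and every $t>0$,*
$$\|\dot q(t)\|\le\frac{800N\,d(t)}{t}+2\int_0^t\|\dot\lambda\|. \tag{5}$$

*Proof.* Consider an interval $[u,w]$ and a typical level $y$, crossed $c$ times by $q_i$. If $c=1$, then $y$ lies between $q_i(u)$ and $q_i(w)$. If $c\ge2$, consecutive crossings bound $c-1$ excursions, and $c\le2(c-1)$. Integrating over $y$ and summing over $i$ gives
$$\int_u^w\|\dot q\|\le\|q(w)-q(u)\|+2\,(\text{weight of all excursions in }[u,w]). \tag{6}$$

We prove (5) at a fixed time $t_1$. Freeze $\lambda$ after $t_1$, which does not change the solution up to $t_1$. Put
$$V=\int_0^{t_1}\|\dot\lambda\|,\qquad s=s^++s^-,\qquad M=\sup_{0<t\le t_1}t\,s(t)<\infty .$$
Then $s$ is nonincreasing, $s\le\|\dot q\|+V$, and $s(t_1)=\|\dot q(t_1)\|$.

For $0<t\le t_1$, split $[t/2,t]$ into $200N$ intervals of length $H=t/(400N)$. Sum (6) over these intervals and apply Lemma 3 with $t_0=t/2$:
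$$\begin{aligned}\frac t2\,s(t)&\le\int_{t/2}^t\|\dot q\|+\frac t2V\\&\le200N\,d(t_1)+50NH\,s(t/2)+\frac{t_1}2V\\&\le200N\,d(t_1)+\frac M4+\frac{t_1}2V.\end{aligned}$$
The supremum of the left side is $M/2$. Hence $M\le800N\,d(t_1)+2t_1V$, which gives (5). ∎

Theorem 1 assumes neither an equilibrium nor any bound on the derivatives of the policy.

### C. Existence of an Equilibrium Point and Settling Time

We can now state the main result.

**Theorem 2.** *Let the policy be monotone and the arrivals constant. The following are equivalent:*

- *(a) some trajectory is bounded;*
- *(b) $f(\bar q)\le0$ for some $\bar q\in\mathcal Q$;*
- *(c) an equilibrium exists;*
- *(d) every trajectory converges to an equilibrium.*

*If they hold, then for every trajectory, every equilibrium $q^*$ and every $t>0$,*
$$\boxed{\ \|\dot q(t)\|\le\frac{1600\,N\,\|q(0)-q^*\|}{t}\ } \tag{7}$$

*Proof.* Clearly (d) implies (c), and (c) implies (b). Under (b), Lemma 1 with $y\equiv\bar q$ bounds every trajectory, so (a) holds.

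Under (a), all trajectories are bounded by Lemma 1. Theorem 1 then gives $f(q(t))\to0$, so each trajectory has a limit point that is an equilibrium. The distance to that point is nonincreasing by Lemma 1, and hence tends to zero. This proves (d).

Finally, Lemma 1 gives $d(t)\le2\|q(0)-q^*\|$, so (7) follows from (5). ∎

Thus the imbalance is at most $\epsilon$ from time $1600N\|q(0)-q^*\|/\epsilon$ onward. For local policies, the same bound controls the individual egress rates.

**Corollary 1.** *Suppose that the arrivals are constant, the policy is local and satisfies (2), and $q^*$ is an equilibrium. Then*
$$\sum_i|g_{iT}(q_i(t))-g_{iT}(q_i^*)|\le\frac{1600N\|q(0)-q^*\|}{t}.$$
*Suppose also that every node has a directed path to $T$ on which each rate increases strictly with its upstream queue whenever its downstream node is not full. Then $q^*$ is unique and globally asymptotically stable.*

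*Proof.* For $x,y\in\mathcal Q$, let $S=\{i:x_i>y_i\}$. Let $\partial S$ be the set of links, including egress links, with exactly one end in $S$. By (2), links leaving $S$ carry at least as much at $x$ as at $y$, and links entering $S$ carry at most as much. Hence
$$\sum_{i\in S}\big(f_i(y)-f_i(x)\big)=\sum_{e\in\partial S}|g_e(x)-g_e(y)|. \tag{8}$$
Apply (8) to $(q(t),q^*)$ and to $(q^*,q(t))$. The two sets $S$ are disjoint, so the egress differences sum to at most $\|f(q(t))\|$. Now use (7).

Under the path condition, no node is full at an equilibrium. Indeed, a full node receives nothing and therefore sends nothing. This forces the next node on its path to be full, and so on up to $T$, which is impossible.

Suppose that $x\ne y$ are equilibria, labelled so that $S\ne\emptyset$. The path from a node of $S$ leaves $S$ along some link. That link makes the right side of (8) positive, while the left side is zero. So the equilibrium is unique. It is Lyapunov stable by Lemma 1 and globally attractive by Theorem 2. ∎

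**Relation to [1, Theorem 3].** The hypothesis of [1] on a box $[\underline b,\bar b]$ implies $f(\bar b)\le0\le f(\underline b)$. By Lemma 1, the box is invariant and all trajectories are bounded. Hence the box contains an equilibrium, all trajectories converge, and (7) holds. On a connected network with nondecreasing egress rates, the strict signs of [1] make the right side of (8) positive for every nonempty $S$. This gives uniqueness.

The logistic rates used as examples in [1] vanish only approximately at empty and full buffers. Our proofs of Lemmas 1–3 and Theorem 1 use these boundary conditions only to keep solutions in the domain. The preceding paragraph therefore also applies to bounded continuous rates that are monotone on all of $\mathbb R^N$, such as the logistic backpressure policy of [1].

### D. Overloaded Networks

In overload the imbalance need not vanish, but its negative part always does.

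**Theorem 3.** *For every monotone policy, every constant arrival vector, and every $t>0$,*
$$\|\dot q(t)^-\|\le\frac{400N\,\|q(0)\|}{t}. \tag{9}$$
*Moreover, the total egress rate converges to $\sum_i\lambda_i-\inf_{x\in\mathcal Q}\|f(x)\|$.*

*Proof.* A downward crossing of a level $y$ by $q_i$ in $[u,w]$ ends an upward excursion in $[u,w]$, unless it is the first crossing. In that case $\min_{[u,w]}q_i<y<q_i(u)$. Therefore
$$\int_u^w\|\dot q^-\|\le R(u,w)+(\text{weight of upward excursions in }[u,w]).$$
Lemma 2 and $q\ge0$ give $R(u,w)\le R(0,w-u)\le\|q(0)\|$.

Fix $t_1$ and put $M=\sup_{0<t\le t_1}t\,s^-(t)$. Split $[t/2,t]$ into $100N$ equal intervals. By Lemma 3,
$$\frac t2\,s^-(t)\le100N\|q(0)\|+\frac t8\,s^-(t/2)\le100N\|q(0)\|+\frac M4 .$$
Hence $M\le400N\|q(0)\|$, which is (9).

By Lemma 2, $\|\dot q(t)\|$ decreases to a limit $\gamma$. By (9), $\sum_i\dot q_i(t)\to\gamma$, and so $\|q(t)\|/t\to\gamma$. Lemma 1 shows that $\gamma$ does not depend on the initial state. Starting at $x$ gives $\gamma\le\|f(x)\|$. Since $\gamma$ is also a limit of values of $\|f\|$, it equals their infimum. The total egress rate is $\sum_i\lambda_i-\sum_i\dot q_i$, and the claim follows. ∎

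## III. Tightness and a Case Study

### A. Lower Bound

The network from the introduction shows that (7) has the right order.

**Theorem 4.** *Let $N\ge3$, $t>0$ and $D>0$. There is an acyclic network with $N$ nodes, one source with constant arrivals, and finite buffers at all other nodes, together with a smooth local policy, such that:*

- *the sign conditions (2) hold, with nonzero derivatives in the interior of $\mathcal Q$;*
- *there is a unique equilibrium $q^*$;*
- *some trajectory has $\|q(0)-q^*\|=D$ and $\|\dot q(t)\|>ND/(9t)$.*

*Proof.* For $\sigma>0$, choose a smooth bounded function $\phi_\sigma$ on $[0,\infty)$ with
$$\phi_\sigma'>0,\qquad\phi_\sigma(0)=0,\qquad\phi_\sigma(1)=1,\qquad\phi_\sigma'(1)=\sigma.$$
Take $b_1=\infty$, $\lambda_1=2$, and $b_i=2$ for $i>1$. For $\delta>0$, use the links
$$\begin{aligned}g_{i,i+1}&=\phi_1(q_i)\,\phi_\delta(2-q_{i+1})\qquad(1\le i<N),\\g_{1N}&=\phi_\delta(q_1)\,\phi_1(2-q_N),\\g_{NT}&=2\phi_\delta(q_N).\end{aligned}$$
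The sign conditions hold. The point $q^*=(1,\dots,1)$ is an equilibrium, and it is unique by Corollary 1.

As $\delta\to0$, the Jacobian $J_\delta$ at $q^*$ tends to the matrix $J_0$ with $(J_0x)_i=x_{i-1}-x_i$, where indices are taken modulo $N$. This matrix has the eigenvalue $\zeta=e^{2\pi\mathrm i/N}-1$, for which
$$|\zeta|=2\sin(\pi/N),\qquad\operatorname{Re}\zeta=-2\sin^2(\pi/N).$$
Let $t_N=1/(2\sin^2(\pi/N))$. The largest absolute column sum of a matrix is at least its spectral radius, so
$$t_N\|J_0e^{t_NJ_0}\|\ge t_N|\zeta|e^{-1}=\frac1{e\sin(\pi/N)}\ge\frac N{e\pi}>\frac N9 .$$

For small $\delta$, some coordinate vector $v$ therefore satisfies $t_N\|J_\delta e^{t_NJ_\delta}v\|>N/9$. The trajectory from $q^*+\epsilon v$ has $\dot q(t_N)=\epsilon J_\delta e^{t_NJ_\delta}v+o(\epsilon)$. So, for small $\epsilon>0$,
$$\frac{t_N\|\dot q(t_N)\|}{\|q(0)-q^*\|}>\frac N9 .$$
Rescaling time and queue lengths preserves this ratio and the other stated properties. It gives the prescribed $t$ and $D$. ∎

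### B. Case Study: Backpressure

For $\varepsilon>0$, let $\rho(x)=\min\{1,x^+/\varepsilon\}$, with $\rho(\infty)=1$. Consider the policy
$$g_{ij}=c_{ij}\,\rho(q_i-q_j)\,\rho(b_j-q_j),\qquad g_{iT}=\mu_i\,\rho(q_i). \tag{10}$$
It satisfies (2), and it tends pointwise to backpressure with blocking as $\varepsilon\to0$.

**Theorem 5.** *Let the arrivals be constant, and let $b_i\ge(N+1)\varepsilon$ for all $i$. Under (10), the network is queue length stable if and only if*
$$\sum_{i\in S}\lambda_i\le\sum_{(i,j)\in\mathcal E:\,i\in S,\,j\notin S}c_{ij}+\sum_{i\in S}\mu_i\qquad\text{for all }S\subseteq\mathcal V. \tag{11}$$
*In that case,*
$$\|\dot q(t)\|\le\frac{1600N\,(\|q(0)\|+N^2\varepsilon)}{t}.$$

*Proof.* If (11) fails for $S$, the backlog in $S$ grows at least linearly.

Assume (11). Let $P'=\rho$, and consider the usual dual potential
$$U(q)=\sum_{(i,j)\in\mathcal E}c_{ij}P(q_i-q_j)+\sum_i\mu_iP(q_i)-\sum_i\lambda_iq_i,\qquad q\ge0.$$
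Suppose that two consecutive values in the sorted list of $0,q_1,\dots,q_N$ differ by more than $\varepsilon$. Let $S$ be the set of nodes above this gap. Lower their queues together, at unit speed, until the gap equals $\varepsilon$. During this motion, the derivative of $U$ is the left side of (11) minus the right side, so $U$ does not increase.

Closing all such gaps leads into $[0,N\varepsilon]^N$. Hence $U$ attains its minimum over the orthant at a point $\bar q$ of this cube, and $\nabla U(\bar q)\ge0$. All blocking factors equal 1 at $\bar q$, so $f(\bar q)=-\nabla U(\bar q)\le0$.

Theorem 2 now gives stability. By Lemma 1, the trajectory from $0$ stays below $\bar q$. Its limit is therefore an equilibrium with $\|q^*\|\le N^2\varepsilon$. Apply (7). ∎

The bound requires no slack in (11).

## IV. Conclusion

Consider single-commodity networks with continuous monotone policies, constant arrivals and an equilibrium. For $N\ge3$, the best constant $K_N$ in $t\|\dot q(t)\|\le K_N\|q(0)-q^*\|$ lies between $N/9$ and $1600N$. This gives the stability theorem of [1] a settling time of optimal worst-case order, under weaker hypotheses. We have not optimized the numerical constants. Coupled multi-commodity systems generally violate (M1) and are not covered by our results.

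## Appendix: Proof of Lemma 3

By the reflection used in Lemma 2, it suffices to treat upward excursions. Shift time so that $t_0=0$, and write $s_0=s^-(0)$. We show that, for every $L>0$,
$$\text{upward excursions with duration in }(L/2,L]\text{ have weight at most }12NLs_0. \tag{12}$$
Summing (12) over $L=H,H/2,H/4,\dots$ gives $24NHs_0$, which proves the lemma.

**Step 1: Discretization.** Put $\eta=L/(6N)$. For integers $0\le k\le l$, define
$$z_i(k,l)=\min_{[k\eta,l\eta]}q_i,\qquad r(k,l)=R(k\eta,l\eta),\qquad\Delta(k,l)=r(k,l)-r(k+1,l+1).$$
By Lemma 2, for every integer $h\ge0$,
$$\Delta\ge0,\qquad\sum_{k\ge0}\Delta(k,k+h)\le r(0,h)\le h\eta s_0. \tag{13}$$

A *cell* is an integer pair $(k,l)$ with $1\le k\le l$. Its *size* is $l-k+1$. For a cell, set
$$\nu_i(k,l)=z_i(k,l)-\max\{z_i(k-1,l),\,z_i(k,l+1)\}\ge0,\qquad\nu=\sum_i\nu_i .$$
The smaller of the two numbers in braces is $z_i(k-1,l+1)$. Also, by (3), $r(k,l)+\sum_iz_i(k,l)$ is a function of $k$ plus a function of $l$. Together these facts give
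$$\nu(k,l)=r(k-1,l)+r(k,l+1)-r(k,l)-r(k-1,l+1). \tag{14}$$

Suppose that the grid points inside an upward excursion $(i,y,(u,w))$ are exactly $k\eta,\dots,l\eta$. Then $k\ge1$, $u\in[(k-1)\eta,k\eta)$ and $w\in(l\eta,(l+1)\eta]$. Hence
$$\max\{z_i(k-1,l),z_i(k,l+1)\}\le y<z_i(k,l).$$
Given $i,y,k,l$, there is at most one such excursion. So the excursions belonging to the cell $(k,l)$ have weight at most $\nu(k,l)$.

An open interval with length in $(3N\eta,6N\eta]$ contains between $3N$ and $6N$ grid points. It therefore suffices to prove, for every integer $A\ge1$, that
$$W_A:=\sum_{\substack{1\le k\le A\\3N\le l-k+1\le6N}}\nu(k,l)\le72N^2\eta s_0=12NLs_0. \tag{15}$$

**Step 2: Cells of one node do not cross.** We claim that
$$k<k'\le l<l'\quad\Longrightarrow\quad\nu_i(k,l)\,\nu_i(k',l')=0. \tag{16}$$
If $\nu_i(k,l)>0$, then $q_i$ takes a value below $z_i(k,l)$ in $(l\eta,(l+1)\eta]$. This interval lies in $[k'\eta,l'\eta]$, so $z_i(k',l')<z_i(k,l)$.

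If $\nu_i(k',l')>0$, then $q_i$ takes a value below $z_i(k',l')$ in $[(k'-1)\eta,k'\eta)$. This interval lies in $[k\eta,l\eta]$, so $z_i(k,l)<z_i(k',l')$. The two inequalities are incompatible, which proves (16).

Call a cell *marked* if $k\le A$, its size is at least $2N$, and $\nu(k,l)>0$. A *chain* is a nonempty sequence $(k_1,l_1),\dots,(k_m,l_m)$ of marked cells in which both coordinates increase strictly. Every chain satisfies
$$k_{j+N}\ge k_j+2N\qquad(1\le j\le m-N). \tag{17}$$
Otherwise $k_{j+N}\le k_j+2N-1\le l_j$. Any two of the $N+1$ cells numbered $j,\dots,j+N$ would then be positioned as in (16). Two of them have $\nu_i>0$ for the same node $i$, a contradiction.

**Step 3: A test function.** A chain is *admissible at* $(k,l)\in\mathbb Z^2$ if $k_m\le k$ and $l_m\le l$. Its *score* there is $2m-1-(k-k_1)$. Let $\Phi(k,l)$ be the maximum of $0$ and the scores of all chains admissible at $(k,l)$. This function has three properties.

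(P1) *We have $0\le\Phi\le N$, and $\Phi(k,l)=0$ if $k\le0$ or $k\ge A+N$.*

Write $m-1=pN+p'$ with $0\le p'<N$. By (17), $k_m-k_1\ge2pN+p'$. The score is therefore at most $p'+1-(k-k_m)\le N-(k-k_m)$. Now use $1\le k_m\le\min\{k,A\}$.

(P2) *We have $0\le\Phi(k,l)-\Phi(k,l-1)\le2$.*

A chain admissible at $(k,l-1)$ is admissible at $(k,l)$ with the same score. Conversely, take a chain admissible at $(k,l)$. If $m=1$, its score is at most 1. If $m\ge2$, deleting its last cell makes it admissible at $(k,l-1)$ and lowers its score by 2.

(P3) *The increment $\Phi(k,l)-\Phi(k-1,l-1)$ is at least $-1$ everywhere, and at least $1$ at marked cells.*

A chain admissible at $(k-1,l-1)$ is admissible at $(k,l)$, with its score lowered by 1. If $(k,l)$ is marked, appending it adds 2. The chain consisting of $(k,l)$ alone has score 1, which covers the case $\Phi(k-1,l-1)=0$.

Now define
$$\tau(n)=\big(\min\{n-2N,\,7N-n\}\big)^+,\qquad\Psi(k,l)=\min\{\Phi(k,l),\,\tau(l-k+1)\},$$
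and put $\psi(k,l)=\Psi(k,l)-\Psi(k-1,l-1)$. The function $\Psi$ is nonnegative and is supported on finitely many cells. By (P2), and since $\tau$ is 1-Lipschitz,
$$-1\le\Psi(k,l)-\Psi(k,l-1)\le2. \tag{18}$$

**Step 4: A lower bound on $\sum\nu\psi$.** Consider a cell with $k\le A$ and $\nu(k,l)>0$. If its size is at most $2N$, then $\psi=0$. Otherwise it is marked, and $\psi\ge0$ by (P3). If its size lies in $[3N,6N]$, then $\tau\ge N$, so $\psi\ge1$ by (P1) and (P3).

For cells with $k>A$, (P3) gives $\psi\ge-1$. Put $B=A+N$ and $C=B+7N$. By (P1) and the support of $\tau$, such a cell has $\psi=0$ unless $A<k\le B$ and $B\le l<C$. Over this rectangle, (14) telescopes:
$$\sum_{k=A+1}^{B}\ \sum_{l=B}^{C-1}\nu(k,l)=r(B,C)-r(B,B)+r(A,B)-r(A,C)\le7N\eta s_0.$$
Here we used $r(B,B)=0$, $r(A,B)\le r(A,C)$, and (4). Hence
$$\sum_{\text{cells}}\nu\psi\ge W_A-7N\eta s_0. \tag{19}$$

**Step 5: An upper bound on $\sum\nu\psi$.** Since $\Psi$ has finite support, we may sum by parts. By (14),
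$$\begin{aligned}\sum_{\text{cells}}\nu\psi&=\sum_{\text{cells}}\Psi(k,l)\big[\nu(k,l)-\nu(k+1,l+1)\big]\\&=\sum_{\text{cells}}\Psi(k,l)\big[\Delta(k-1,l)+\Delta(k,l+1)-\Delta(k,l)-\Delta(k-1,l+1)\big]\\&=\sum_{0\le k\le l}\Delta(k,l)\,\kappa(k,l),\end{aligned}$$
where
$$\kappa(k,l)=\big[\Psi(k+1,l)-\Psi(k+1,l-1)\big]-\big[\Psi(k,l)-\Psi(k,l-1)\big].$$

By (18), $\kappa\le3$. Moreover, $\kappa(k,l)>0$ requires $\Psi(k+1,l)>0$ or $\Psi(k,l-1)>0$. Either condition forces $2N<l-k<7N$. Thus (13) gives
$$\sum_{\text{cells}}\nu\psi\le3\eta s_0\sum_{h=2N+1}^{7N-1}h=\frac{27N(5N-1)}2\,\eta s_0 .$$
Together with (19), this yields
$$W_A\le\Big(\frac{27N(5N-1)}2+7N\Big)\eta s_0\le72N^2\eta s_0 .$$
This is (15). Letting $A\to\infty$ proves (12), and hence Lemma 3. ∎
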